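# Equal treatment in a hierarchical venture when awards ignore some agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$ members of a hierarchical venture have revenues and needs, and share their aggregate revenue. We fix, for each agent, a list of other agents on whom his award must not depend, and ask which lists leave room for redistribution when equals are treated equally. If each revenue covers its owner's need, redistribution is possible if and only if two of the lists are empty. If needs are only covered in the aggregate, it is possible if and only if two of the lists name at most one agent between them. In the first setting, we also let the ignored agents have a small influence. The worst-case ratio of transfers to influence is $m-1$ if all subordinates almost ignore the top agent, of order $m^2$ if each subordinate almost ignores some superior, and exponential in $m$ if every agent almost ignores someone.

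## 1 Introduction

Pay in an organization rarely depends on the circumstances of all its members. A salesman's commission may respond to the results of his team, but not to those of his director. It is also commonly expected that two people with the same results and needs be paid the same. This paper studies when these two features leave any room for transfers.

We use the model of Arribillaga, Moreno-Ternero and Neme (2026), who added individual needs to the hierarchical ventures of Hougaard et al. (2017). Their need-adjusted geometric and serial rules satisfy *highest rank independence*: no subordinate's award depends on the top agent. Their Theorem 2(i) shows that this axiom and *equal treatment of equals* force everybody to keep his own revenue, that is, they characterize the *no-transfer rule*. Hougaard et al. (2017) had singled out the same rule, without needs, through an order preservation axiom.

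The proof of that theorem relies on one agent being ignored by all the others. This raises a question. Who must depend on whom for a rule to treat equals equally and still redistribute? We consider every *pattern* of independence, that is, every way of fixing in advance a set of agents whom each award must ignore.

Our first result concerns the benchmark domain, where each revenue covers its owner's need. Redistribution is possible exactly when at least two awards may depend on everybody. Thus, the no-transfer rule is already forced if each subordinate ignores a single other agent. That agent may be above or below him, and may differ across subordinates. No additivity, continuity or monotonicity is assumed.

Our second result concerns the larger domain, where only aggregate revenue must cover aggregate need. There, redistribution is possible exactly when there are two agents who, between them, must ignore at most one agent. Highest rank independence falls between the two thresholds. In particular, it no longer yields the no-transfer rule, contrary to statement 1 of Proposition 3 in Arribillaga et al. (2026). We describe the rules that it does yield.

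Our third result measures how robust the impossibility is on the benchmark domain. Suppose that an ignored agent may change an award by at most $\varepsilon$. The largest possible ratio of a transfer to $\varepsilon$ is linear in the number of agents if the subordinates almost ignore the top agent. It is quadratic if each subordinate almost ignores some superior, and exponential if each agent almost ignores some arbitrary agent. The three requirements have the same consequence when exact, but very different ones when approximate.

Several other lines of work are related. Martínez and Moreno-Ternero (2022) obtain laissez-faire and full redistribution from equal treatment, additivity and stability. Moulin and Shenker (1992) derive serial cost sharing from symmetry and independence of larger demands, so that the ignored agents vary with the problem, whereas ours are fixed. Ambrus, Gao and Milán (2022) study efficient risk sharing when transfers depend only on local information. Two of our tools have antecedents in the study of Groves mechanisms, where a rebate must ignore its own recipient. Alternating sums over profiles were used by Walker (1980) to rule out budget balance. Guo and Conitzer (2009) and Moulin (2009) showed that the imbalance can nevertheless be exponentially small. In our setting an award may depend freely on its recipient, and the obstruction comes from equal treatment.

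Section 2 presents the model and the axioms. Section 3 contains the three main results. Section 4 returns to highest rank independence on the larger domain and considers two variations of the model.

## 2 The model

Let $M=\{1,\dots,m\}$, with $m\ge2$, be a **linear hierarchy**, in which higher numbers denote higher ranks. We call $m$ the top agent and the others subordinates. None of our axioms relates different populations, so $M$ is fixed.

Agent $i$ has a **revenue** $r_i\ge0$ and a **need** $z_i\ge0$. His **type** is $t_i=(r_i,z_i)$ and his **surplus** is $s_i=r_i-z_i$. A **problem** is a profile $t=(t_i)_{i\in M}$. We write $t[j:a]$ for the profile obtained from $t$ by giving type $a$ to agent $j$. As in Arribillaga et al. (2026), there are two domains:
$$\mathcal Z=\{t: s_i\ge0\text{ for each }i\in M\},\qquad \mathcal Z^\star=\Big\{t:\sum_{i\in M}s_i\ge0\Big\}.$$

A **rule** $\phi$ selects, for each problem in its domain, awards $\phi(t)\in\mathbb R^M_+$ that satisfy **balance**: $\sum_i\phi_i(t)=\sum_i r_i$. The **net transfer** to agent $i$ is
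$$\tau_i(t)=\phi_i(t)-r_i .$$
The **no-transfer rule** is given by $\tau\equiv0$. A rule is **scale invariant** if $\phi(\alpha t)=\alpha\phi(t)$ for each $\alpha>0$.

The first two axioms are taken from that paper.

**Equal Treatment of Equals**: For each problem $t$ and each pair $i,j\in M$ with $t_i=t_j$, $\phi_i(t)=\phi_j(t)$.

**Needs Lower Bound**: For each problem $t$ and each $i\in M$, $\phi_i(t)\ge z_i$.

A **pattern** is a list $B=(B_i)_{i\in M}$ with $B_i\subseteq M\setminus\{i\}$. The next axiom asks that the award of $i$ ignore the members of $B_i$. Formally,

**$B$-Independence**: For each $i\in M$, each $j\in B_i$, and each pair of problems $t$ and $t[j:a]$ in the domain, $\phi_i(t)=\phi_i(t[j:a])$.

Highest rank independence is the case $B_i=\{m\}$ for $i<m$ and $B_m=\emptyset$. Superior independence is the case $B_i=\{i+1,\dots,m\}$. Equal treatment of equals and $B$-independence hold for $\phi$ if and only if they hold for $\tau$, and we shall work with $\tau$.

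## 3 The main results

### 3.1 It takes two

We begin with a pattern in which nobody is ignored by everybody else.

**Example 1.** Let $m=4$. Agents 1 and 2 must ignore each other, and so must agents 3 and 4. Many rules respect this pattern. For instance, agent 1 may pass half of his surplus to agent 3, and agent 2 half of his to agent 4. By the next result, every such rule that makes a transfer violates equal treatment of equals.

**Theorem 1.** *On $\mathcal Z$, equal treatment of equals and $B$-independence characterize the no-transfer rule if and only if $B_i=\emptyset$ for at most one agent $i$. Otherwise, they are also satisfied by a different rule that is continuous and scale invariant and satisfies needs lower bound.*

The proof rests on a lemma in which some types are held fixed. This generality will be needed on $\mathcal Z^\star$.

**Lemma 1.** *Let $N$ be a finite nonempty set, $J\subseteq N$, and $A$ a nonempty set. Fix $\bar t_i\in A$ for each $i\in N\setminus J$, and let $X$ be the set of profiles in $A^N$ that agree with $\bar t$ outside $J$. Suppose that the functions $f_i:X\to\mathbb R$, $i\in N$, satisfy:*

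*(a) $\sum_{i\in N}f_i\equiv0$;*

*(b) $f_i(t)=f_j(t)$ whenever $t_i=t_j$;*

*(c) for all $i\in N$ but at most one, there is $j\in J\setminus\{i\}$ such that $f_i$ does not depend on $t_j$.*

*Then $f_i\equiv0$ for each $i\in N$.*

*Proof:* Write $i\to j$ if $j\in J\setminus\{i\}$ and $f_i$ does not depend on $t_j$. If $i\to j$, then, by (b),
$$f_i(t)=f_i(t[j:t_i])=f_j(t[j:t_i]).\tag{1}$$
This has two consequences.

*Claim 1. If $i\to j$, $j\to l$ and $l\ne i$, then $i\to l$.* Indeed, the last term of (1) does not depend on $t_l$.

*Claim 2. If $p\in J$ and $i\to p$ for each $i\ne p$, then all the $f_i$ vanish.* This is the argument of Theorem 2(i) in Arribillaga et al. (2026). By (a), $f_p$ does not depend on $t_p$ either. By (1), $f_i=f_p$ for each $i$, and (a) gives the claim.

We now proceed by induction on $|N|$.

**Base step: $|N|=1$.** The conclusion is (a).

**Induction hypothesis.** The lemma holds for sets with fewer than $|N|$ elements.

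**General case: $|N|\ge2$.** Suppose first that $\to$ has no cycle. Then each maximal path ends at an agent with no outgoing arrow. By (c), there is only one such agent, say $p$. By Claim 1, $i\to p$ for each $i\ne p$, and Claim 2 applies.

Suppose now that $\to$ has a cycle. By Claim 1, a shortest cycle has length two, say $p\to q\to p$. Let
$$R=\{i\in N\setminus\{p,q\}:\ \text{neither } i\to p\text{ nor } i\to q\}.$$
By Claim 1, $i\to p$ for each $i\notin R\cup\{p\}$. By Claim 2, it therefore suffices to show that $R$ is empty. Suppose it is not. Claim 1 also gives
$$i\in R\text{ and }i\to j\ \Longrightarrow\ j\in R.\tag{2}$$

Fix $t\in X$ and $a\in A$. For each $u\in X$ that agrees with $t$ outside $R$, and each $i\in N$, let
$$g_i(u)=f_i(u)-f_i(u[p:a])-f_i(u[q:a])+f_i(u[p:a][q:a]).$$
If $i\notin R$, then $i\to p$ or $i\to q$, and so $g_i\equiv0$. Hence the functions $(g_i)_{i\in R}$, viewed as functions of the types in $R$, satisfy (a). They satisfy (b), because the four profiles agree on $R$. By (2), they satisfy (c), with $J\cap R$ in place of $J$. By the induction hypothesis, they vanish.

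Now take $i\in R$, $a=t_i$ and $u=t$. By (b) and $p\to q$,
$$f_i(t[p:a])=f_p(t[p:a])=f_p(t[p:a][q:a])=f_i(t[p:a][q:a]).$$
Thus, $g_i(t)=0$ reduces to $f_i(t)=f_i(t[q:t_i])$. As $t\in X$ was arbitrary, $f_i$ does not depend on $t_q$. This contradicts $i\in R$. ∎

*Proof of Theorem 1:* The no-transfer rule satisfies both axioms for every pattern. If at most one $B_i$ is empty, it is the only such rule, by Lemma 1 with $N=J=M$, $A=\{(r,z):r\ge z\ge0\}$ and $f=\tau$.

Conversely, suppose $B_p=B_q=\emptyset$ with $p\ne q$. Let $p$ pay $q$ the amount
$$\min\Big\{s_p,\ \min_{i\ne j}\|t_i-t_j\|\Big\},$$
and let the others keep their revenues. This rule is continuous, scale invariant and $B$-independent, and it satisfies *needs lower bound*. It makes no transfer when two types coincide, so it satisfies *equal treatment of equals*. It makes a transfer when $s_p>0$ and all types differ. ∎

In particular, highest rank independence can be weakened considerably in the known characterization.

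**Corollary 1.** *On $\mathcal Z$, a rule is the no-transfer rule if and only if it satisfies equal treatment of equals and, for each subordinate, there is another agent on whose type his award never depends.*

### 3.2 All for one

Identity (1) lets one agent adopt the type of another. On $\mathcal Z^\star$ this may be infeasible, as the agent whose surplus covers the others' deficits cannot always become one of them. The next result gives the exact effect of this restriction.

**Theorem 2.** *On $\mathcal Z^\star$, equal treatment of equals and $B$-independence characterize the no-transfer rule if and only if*
$$|B_i\cup B_j|\ge2\quad\text{for each pair of distinct agents } i,j.\tag{3}$$
*Otherwise, they are also satisfied by a different rule that is continuous and scale invariant, and that only makes transfers from an agent whose need remains covered to an agent whose revenue is below his need.*

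*Proof:* Assume (3), and let $\phi$ satisfy both axioms. Fix $t\in\mathcal Z^\star$, an agent $i$ with $B_i\neq\emptyset$, and $k\in B_i$. Let
$$w=\big((m-1)\max_j|s_j|,\ 0\big),\qquad A=\{t_1,\dots,t_m,w\}.$$
Let $X$ be the set of profiles in $A^M$ at which $k$ has type $w$. The surplus of $w$ covers any $m-1$ deficits of types in $A$, so $X\subseteq\mathcal Z^\star$.

By (3), at most one agent $j$ has $B_j\subseteq\{k\}$. Hence Lemma 1 applies with $N=M$ and $J=M\setminus\{k\}$, and $\tau$ vanishes on $X$. By *$B$-independence*,
$$\tau_i(t)=\tau_i(t[k:w])=0.$$
By (3) again, at most one agent $j$ has $B_j=\emptyset$. By *balance*, his net transfer is zero as well.

Conversely, suppose $B_p\cup B_q\subseteq\{k\}$ for some $p\ne q$ and some $k\in M$. Name $p$ and $q$ so that $q\ne k$. Let $S=\sum_{j\ne k}s_j$. Let $\sigma=s_p$ if $p\ne k$, and $\sigma=-S$ if $p=k$. In both cases $\sigma\le s_p$ on $\mathcal Z^\star$. Let $d$ be the smallest distance between the types of two distinct agents in $M\setminus\{k\}$, with $d=\infty$ if $m=2$. Consider the rule in which $p$ pays $q$ the amount
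$$\pi(t)=\max\Big\{0,\ \min\big\{\sigma,\ -s_q,\ d,\ \min_{j\ne k}(-S-s_j)\big\}\Big\},$$
and the others keep their revenues.

This rule is continuous and scale invariant. As $\pi$ does not depend on $t_k$, it is $B$-independent. Suppose $\pi(t)>0$. Then $s_q<0$, and $p$ keeps at least his need because $\pi(t)\le s_p$. Moreover, $d>0$ and $s_k\ge-S>s_j$ for each $j\ne k$, so all types differ. Thus, the rule satisfies *equal treatment of equals*.

Finally, $\pi$ is not identically zero. Give distinct positive surpluses to the agents other than $q$ and $k$. Take $s_q$ so negative that $S<0$ and $S+s_j<0$ for each $j\ne k$, and let $s_k=-S$. Then $\pi(t)>0$. ∎

Highest rank independence violates (3), because $B_{m-1}\cup B_m=\{m\}$. So does superior independence. Hence, with equal treatment of equals, each of them forces the no-transfer rule on $\mathcal Z$ but not on $\mathcal Z^\star$. The pattern of Example 1 forces it on both domains.

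### 3.3 Three degrees of neglect

We now return to $\mathcal Z$ and ask how much can be redistributed if independence only holds approximately. To fix the scale, all suprema in this subsection are taken over problems in which no revenue exceeds 1. For $i\neq j$, the **influence** of $j$ on $i$ and the **largest transfer** are, respectively,
$$\iota(i,j)=\sup_{t,a}|\phi_i(t)-\phi_i(t[j:a])|,\qquad \|\tau\|=\sup_{i,t}|\tau_i(t)|.$$

We consider three axioms, which differ in who is almost ignored. Formally, for $\varepsilon\ge0$,

**$\varepsilon$-Independence of the Top**: For each $i<m$, $\iota(i,m)\le\varepsilon$.

**$\varepsilon$-Independence of a Superior**: For each $i<m$, there is $j>i$ with $\iota(i,j)\le\varepsilon$.

**$\varepsilon$-Independence of Someone**: For each $i\in M$, there is $j\ne i$ with $\iota(i,j)\le\varepsilon$.

Note that the third axiom also applies to the top agent. For each axiom, consider the smallest $K$ such that $\|\tau\|\le K\varepsilon$ for every $\varepsilon$ and every rule on $\mathcal Z$ satisfying that axiom and equal treatment of equals. Denote these constants by $K^{\rm top}_m$, $K^{\rm sup}_m$ and $K^{\rm any}_m$, respectively.

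**Theorem 3.** *The following statements hold:*

*(i) $K^{\rm top}_m=m-1$.*

*(ii) $m^2/1200\le K^{\rm sup}_m\le m^2$.*

*(iii) For $m\ge4$, $\ 2^{m/4-3}\le K^{\rm any}_m\le 3m^3\,10^{m/2}$.*

*They remain true if rules must also satisfy needs lower bound.*

Two preliminary observations will be used.

First, under equal treatment of equals, $\tau_i(t)$ is within $\iota(i,j)$ of $\tau_j(t[j:t_i])$. Hence $\iota(i,l)\le2\iota(i,j)+\iota(j,l)$ for distinct $i,j,l$. By induction, if $i_0,\dots,i_d$ are distinct and $\iota(i_{n-1},i_n)\le\varepsilon$ for each $n$, then
$$\iota(i_0,i_d)\le(2d-1)\varepsilon.\tag{4}$$

Second, the lower bounds in (ii) and (iii) use the telescoping identity
$$\sum_{g=1}^k(x_g-e_g)\prod_{j<g}e_j\prod_{j>g}x_j=\prod_{j=1}^kx_j-\prod_{j=1}^ke_j,\tag{5}$$
where all products run over indices in $\{1,\dots,k\}$. They also use distinct **marked** types $a_0,a_1,\dots$, each with revenue 1 and need at most $1/2$. We shall construct bounded, balanced net transfers under which only agents of marked types ever pay. Multiplying them by a small positive constant gives a rule that satisfies needs lower bound, with the same ratio of transfers to influences. We omit that constant.

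*Proof of (i):* Let $\phi$ satisfy *equal treatment of equals*. Write $\iota_l=\iota(l,m)$, $\Sigma=\sum_{l<m}\iota_l$ and $t^j=t[m:t_j]$. For $j<m$, we have $\tau_j(t^j)=\tau_m(t^j)=-\sum_{l<m}\tau_l(t^j)$. Together with *balance* at $t$, this gives
$$m\,\tau_m(t)=\sum_{l<m}\Big([\tau_l(t^l)-\tau_l(t)]+\sum_{j<m}[\tau_l(t^j)-\tau_l(t)]\Big).$$
There are $m$ brackets for each $l$, each at most $\iota_l$ in absolute value. If $t=t^i$ for some $i<m$, then one bracket vanishes for each $l\neq i$ and two vanish for $l=i$. Hence $m|\tau_m(t^i)|\le(m-1)\Sigma-\iota_i$. As $|\tau_i(t)|\le\iota_i+|\tau_m(t^i)|$ for every $t$, we obtain
$$|\tau_m(t)|\le\Sigma,\qquad|\tau_i(t)|\le\frac{m-1}{m}(\Sigma+\iota_i)\quad\text{for }i<m.\tag{6}$$
If each $\iota_l\le\varepsilon$, both bounds are at most $(m-1)\varepsilon$.

For the lower bound, take the problem in which the top agent has type $(0,0)$ and all others have type $(1,0)$. At this problem, let each subordinate pay 1 to the top agent. Make no transfers elsewhere. The axioms hold with $\varepsilon=1$, and the top agent receives $m-1$. ∎

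*Proof of (ii):* By (4), $\iota_l\le(2(m-l)-1)\varepsilon$. Thus, $\Sigma\le(m-1)^2\varepsilon$ and $\iota_i\le(2m-3)\varepsilon$, and the upper bound follows from (6).

As $K_m^{\rm sup}\ge K_m^{\rm top}$, the lower bound holds for $m<32$. For $m\ge32$, we construct a rule in which each subordinate almost ignores his immediate superior.

**Step 1: Layers.** Let $k=\lceil\log_2m\rceil$ and $\ell_g=\lceil2^{-g/2}m/10\rceil$ for $g=1,\dots,k$. Starting from the bottom, form consecutive layers $1,\dots,k$, with $2\ell_g$ agents in layer $g$. As $\sum_g2\ell_g<m/2+2k\le m$, the top agent lies above all layers.

Let $t^0$ be the problem in which the lower half of layer $g$ has type $a_g$, the top agent has type $(1,1)$, and all others have type $(0,0)$.

Define $y:M\to[1,k]$ as follows. Let $y(1)=1$. If $i$ is in the upper half of a layer $g<k$, let $y(i+1)=y(i)+1/\ell_g$. Otherwise, let $y(i+1)=y(i)$. Note that $y(i)=y(i+1)=g$ whenever $i$ is in the lower half of layer $g$.

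**Step 2: The rule.** Let $\chi(v)=\min\{1,\max\{0,2v-1\}\}$. Given $t$, let $C=\{p:t_p\ne t^0_p\}$, and let $n_g$ be the number of agents of type $a_g$. Define
$$x_g=\min_{p\in C}\chi(|y(p)-g|),\qquad b_g=\frac1{2\max\{n_g,\ell_g\}},\qquad e_g=x_g-n_gb_g,$$
with $x_g=1$ if $C=\emptyset$. Each $y(p)$ is within $1/2$ of some $g$. Hence $\prod_gx_g$ equals 1 at $t^0$ and 0 elsewhere.

If $n_g\ge\ell_g$, then $n_gb_g=1/2$. If $n_g<\ell_g$, then $C$ meets the lower half of layer $g$, and so $x_g=0$. In both cases,
$$|e_g|\le n_gb_g\le1/2.\tag{7}$$

Let each agent of type $a_g$ pay the (possibly negative) amount
$$u_g=b_g\prod_{j<g}e_j\prod_{j>g}x_j .$$
In addition, let the agents of type $a_1$ pay $E=\prod_je_j$ in equal shares. By (7), $E=0$ if $n_1=0$, and otherwise each share is at most $2^{-k}/\ell_1\le15/m^2$ in absolute value. Finally, let the top agent receive $\prod_jx_j$.

By (5), these transfers are balanced. They treat equals equally, because the top agent has no equal at $t^0$. At $t^0$, he receives 1.

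**Step 3: Influences.** A subordinate whose type is not among $a_1,\dots,a_k$ has zero net transfer. So let $i<m$ have type $a_g$, and change the type of $i+1$.

At most two of the counts $n_j$ change, each by one. Thus, $b_g$ changes by at most $1/(2\ell_g^2)$. Since $n_jb_j=\frac12\min\{1,n_j/\ell_j\}$ and $\ell_j\ge\ell_g$ for $j<g$, the numbers $n_jb_j$ with $j<g$ change by at most $1/\ell_g$ in total.

As for the numbers $x_j$ with $j\ne g$, there are two cases.

- If $i\notin C$, then $i$ is in the lower half of layer $g$. Hence $y(i+1)=g$, and none of them changes.
- If $i\in C$, then $x_j$ changes by at most $\big|\chi(|y(i)-j|)-\chi(|y(i+1)-j|)\big|$. This is zero unless $i$ is in the upper half of some layer $f<k$. In that case $y(i),y(i+1)\in[f,f+1]$, so only $x_f$ and $x_{f+1}$ can change, each by at most $2/\ell_f$. If $f\le g$, this is at most $2/\ell_g$. If $f>g$, then $i\in C$ forces $x_fx_{f+1}=0$, so $u_g=0$ both before and after the change.

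We may therefore assume that the $x_j$ with $j\neq g$ change by at most $4/\ell_g$ in total. Write $u_g=2^{1-g}b_gQ$, where $Q=\prod_{j<g}(2e_j)\prod_{j>g}x_j$. The factors of $Q$ lie in $[-1,1]$, so $Q$ changes by at most $2(4+1)/\ell_g$. Hence $u_g$ changes by at most
$$2^{1-g}\Big(\frac1{2\ell_g^2}+\frac1{2\ell_g}\cdot\frac{10}{\ell_g}\Big)=\frac{11\cdot2^{-g}}{\ell_g^2}\le\frac{1100}{m^2}.$$
The share of $E$ changes by at most $30/m^2$. Thus, $\iota(i,i+1)\le1200/m^2$ for each $i<m$, whereas $\|\tau\|\ge1$. ∎

*Proof of (iii):* We prove the two bounds in turn.

**Lower bound.** Let $k=\lfloor m/2\rfloor-1$, and suppose first that $m$ is even. Split $M$ into consecutive pairs $P_0,\dots,P_k$. Given $t$, let $n_g$ be the number of members of $P_g$ who have type $a_g$. For $g\ge1$, define:

- $x_g=1$ if $n_g=2$, and $x_g=0$ otherwise;
- $c_g=1$ if nobody in $P_0\cup\dots\cup P_{g-1}$ has type $a_g$, and $c_g=0$ otherwise;
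- $e_g=x_g-c_gn_g/2$.

Let each agent of type $a_g$, $0\le g\le k$, receive $u_g$, where
$$u_0=-\frac12\prod_{j=1}^kx_j,\qquad u_g=\frac{n_0c_g}{4}\prod_{1\le j<g}e_j\prod_{j>g}x_j\quad(g\ge1).$$
The amount $u_g$ does not depend on the types in $P_g$, and it vanishes whenever someone outside $P_g$ has type $a_g$. Hence what an agent receives in this way never depends on his partner's type. By (5), these amounts add up to
$$\sum_{g=0}^kn_gu_g=-E,\qquad\text{where }E=\frac{n_0}2\prod_{j=1}^ke_j.$$
To restore balance, let the agents of type $a_0$ also receive $E$ in equal shares. There is at least one such agent if $E\ne0$. The resulting transfers treat equals equally.

We claim that $|E|\le2^{-k/2}$. Suppose $E\ne0$. Then $n_0\ge1$. Also, for each $g\ge1$, either $n_g=1$ and $e_g=-1/2$, or $n_g=2$, $c_g=0$ and $e_g=1$. Let $\nu$ be the number of pairs, $P_0$ included, with $n_g=1$. Then $|E|=2^{-\nu}$, and exactly $\nu$ agents do not have the marked type of their own pair. Each $g\ge1$ with $n_g=2$ has $c_g=0$, so one of these $\nu$ agents has type $a_g$. There are at least $k-\nu$ such indices $g$. Hence $k-\nu\le\nu$, which proves the claim.

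Thus, the influence of each agent on his partner is at most $\varepsilon=2^{1-k/2}$. When $n_g=2$ for all $g$, we have $E=0$ and $u_0=-1/2$. Therefore $\|\tau\|/\varepsilon\ge2^{k/2-2}$.

If $m$ is odd, apply this construction to the subordinates when the top agent's type is unmarked, and make no transfers otherwise. His net transfer is always zero, so he ignores everybody. In both cases $k\ge(m-3)/2$, and the lower bound follows.

**Upper bound.** Let $\phi$ satisfy *equal treatment of equals* and *$\varepsilon$-independence of someone*. From each agent $i$, draw one arrow to some $j\ne i$ with $\iota(i,j)\le\varepsilon$. Let $N_1,\dots,N_k$ be the connected components of this graph, with sizes $m_h\ge2$. Each $N_h$ contains a cycle that can be reached from all its members. Choose distinct agents $p_h,q_h$ on that cycle. By (4), each of them has influence at most $\delta=2m\varepsilon$ on every other member of $N_h$.

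Write $t\langle h:b,c\rangle=t[p_h:b][q_h:c]$. For each $l\in N_h$, giving type $t_l$ to $p_h$ and $q_h$ and using *equal treatment of equals* yields
$$|\tau_l(t)-\tau_{p_h}(t\langle h:t_l,t_l\rangle)|\le2\delta.\tag{8}$$

Fix a type $a$. For each real function $F$ of the problem, define
$$(L_hF)(t)=F(t)-\sum_{l\in N_h}\big[F(t\langle h:a,t_l\rangle)-F(t\langle h:a,a\rangle)\big].$$
The operator $L_h$ is linear and multiplies the supremum norm by at most $1+2m_h\le5^{m_h/2}$. It reads and alters only types in $N_h$, so these operators commute. Let
$$\Lambda=\prod_h(1+2m_h)\le5^{m/2},\qquad F_h=\sum_{l\in N_h}\tau_l,\qquad G_h(t)=\tau_{p_h}(t\langle h:a,a\rangle).$$
We claim that, for $g\neq h$,
$$|L_hF_h-m_hG_h|\le2m_h(1+2m_h)\delta,\qquad|L_gG_h-G_h|\le m_g\delta.\tag{9}$$

For the first inequality, fix $t$ and let $f(b)=\tau_{p_h}(t\langle h:b,b\rangle)$. At each of the $1+2m_h$ problems $t'$ appearing in $(L_hF_h)(t)$, (8) shows that $F_h(t')$ is within $2m_h\delta$ of $\sum_{l\in N_h}f(t'_l)$. Replacing each $F_h(t')$ by this sum gives
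$$\sum_{l\in N_h}f(t_l)-\sum_{l\in N_h}[f(t_l)-f(a)]=m_hf(a)=m_hG_h(t).$$

For the second inequality, note that each bracket in $L_gG_h$ compares $\tau_{p_h}$ at two problems where both $p_h$ and $p_g$ have type $a$. At these problems $\tau_{p_h}=\tau_{p_g}$. They differ only in the type of $q_g$, so the bracket is at most $\delta$ in absolute value. This proves (9).

Apply $\prod_{g\ne h}L_g$ to the first difference in (9), and then remove these operators from $G_h$ one at a time, using the second inequality. This shows that $L_1\cdots L_kF_h$ is within $m_h(2+m)\Lambda\delta$ of $m_hG_h$. By *balance*, $\sum_hF_h\equiv0$. Hence, for each $t$,
$$\Big|\sum_{h=1}^km_h\,\tau_{p_h}(t\langle h:a,a\rangle)\Big|\le\eta,\qquad\text{where }\eta=2m^2\Lambda\delta.\tag{10}$$

Say that $N_h$ is *settled* at $t$ if $p_h$ and $q_h$ both have type $a$. For $1\le n\le k$, let $v_n$ be the supremum of the absolute net transfer to an agent of type $a$, over problems with exactly $n$ settled components. Let $v_{k+1}=0$. At such a problem, the terms of (10) for settled components all involve that same net transfer, with total weight at least $2n$. The other terms involve problems with $n+1$ settled components, with total weight at most $m-2n$. With $\kappa=\lceil m/2\rceil$, it follows that
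$$v_n\le\frac\eta2+\frac{\kappa-n}{n}\,v_{n+1},$$
that is,
$$\binom{\kappa-1}{n-1}v_n\le\frac\eta2\binom{\kappa-1}{n-1}+\binom{\kappa-1}{n}v_{n+1}.$$
Summing these inequalities from $n$ to $k$ gives $v_n\le2^{\kappa-2}\eta\le2m^3\,10^{m/2}\varepsilon$ for each $n$.

Finally, given any agent $l$ and any problem $t$, take $a=t_l$. By (8),
$$|\tau_l(t)|\le2\delta+\max_nv_n\le3m^3\,10^{m/2}\varepsilon.\qquad∎$$

In the rule built for (ii), each subordinate almost ignores his immediate superior. In the rule built for (iii), each agent also almost ignores an immediate neighbor, but about half of them look down instead of up. That change is enough to turn a quadratic ratio into an exponential one.

## 4 Further insights

### 4.1 When only the top agent is ignored

Statement 1 of Proposition 3 in Arribillaga et al. (2026) asserts that highest rank independence and equal treatment of equals characterize the no-transfer rule on $\mathcal Z^\star$. By Theorem 2, this is not so. The following counterexample is simpler than the one in that proof.

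**Example 2.** If every subordinate's revenue is strictly below his need, the top agent covers all their deficits. Otherwise, there are no transfers. For instance, revenues $(1,2,10)$ and needs $(3,3,1)$ give awards $(3,3,7)$. No subordinate's award depends on the top agent. Equal subordinates are treated equally. Whenever there are transfers, the top agent has a positive surplus, and so he has no equal.

The rules satisfying the two axioms can be described completely. For $t\in\mathcal Z^\star$, let
$$D(t)=\Big\{i<m:\ s_i+\sum_{j<m}s_j<0\Big\}$$
be the set of subordinates whose type the top agent cannot adopt within the domain.

**Proposition 1.** *On $\mathcal Z^\star$, a rule satisfying highest rank independence satisfies equal treatment of equals if and only if, at each problem $t$, members of $D(t)$ with equal types receive equal awards, and*
$$\tau_i(t)=-\frac{1}{m-|D(t)|}\sum_{j\in D(t)}\tau_j(t)\quad\text{for each } i\in M\setminus D(t).$$

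*Proof:* By *highest rank independence* and *balance*, no net transfer depends on $t_m$. Assume *equal treatment of equals*. The first condition is immediate. If $i<m$ and $i\notin D(t)$, then $t[m:t_i]\in\mathcal Z^\star$, and so
$$\tau_i(t)=\tau_i(t[m:t_i])=\tau_m(t[m:t_i])=\tau_m(t).$$
The formula follows by *balance*.

For the converse, it suffices to check that two agents of equal type are both in $D(t)$ or both outside it. This is clear for two subordinates. If $i<m$ and $t_i=t_m$, then $s_i+\sum_{j<m}s_j=\sum_{j\in M}s_j\ge0$, so $i\notin D(t)$. ∎

Thus, the two axioms allow assistance to the members of $D(t)$, provided that it is financed by a head tax on everybody else. On $\mathcal Z$, the set $D(t)$ is empty and the no-transfer rule is recovered.

### 4.2 When all needs must be met

The rules in Theorem 2 and Example 2 leave some needs uncovered. This cannot be avoided. The proof uses the idea, taken from Proposition 1 in Arribillaga et al. (2026), of raising one need until no surplus remains.

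**Proposition 2.** *On $\mathcal Z^\star$, some rule satisfies equal treatment of equals, needs lower bound and $B$-independence if and only if $B_i=\emptyset$ for each $i\in M$.*

*Proof:* If all the sets are empty, give each agent his need plus an equal share of the aggregate surplus. Conversely, suppose $j\in B_i$, and let all agents have type $(1,0)$. By *equal treatment of equals*, $i$ receives 1. Now raise the need of $j$ to $m$. By *needs lower bound*, $j$ receives the whole revenue, and so $i$ receives 0. This contradicts *$B$-independence*. ∎

### 4.3 When proceeds are not additive

Lemma 1 places no structure on types and does not use the nonnegativity of awards. So let types belong to any set $A$, and let the venture produce an arbitrary amount $V(t)$ at each $t\in A^M$. Applying the lemma to the difference of two rules gives the following.

**Corollary 2.** *If $B_i=\emptyset$ for at most one agent, then, for each $V:A^M\to\mathbb R$, at most one mapping $\phi:A^M\to\mathbb R^M$ with $\sum_i\phi_i=V$ satisfies equal treatment of equals and $B$-independence.*

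This covers ventures with complementarities among their members, as well as the model without needs of Hougaard et al. (2017).

Two questions remain open. When a pattern does allow redistribution, Theorems 1 and 2 exhibit transfers between two agents, but do not determine which other agents can take part. Also, Theorem 3(iii) places the exponential growth rate of $K^{\rm any}_m$ between $2^{1/4}$ and $\sqrt{10}$, and we do not know its exact value.
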